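# Near-Optimality of Variance Reduced Stochastic EM with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced stochastic EM (sEM-vr) alternates a full pass over $N$ data points with $M$ random draws, and converges exponentially in the number of epochs. We ask whether any algorithm that reads the data in this way can converge substantially faster, whatever it computes from each datum. We consider a $d$-dimensional mixture of two Gaussians with opposite means, known weights and identity covariance. Suppose an algorithm keeps $S$ bits and makes $T\ge N$ reads, consisting of uniform draws and $E$ passes in stored or freshly shuffled order. If $d\le S\le c\min\{d^2,N^2/T\}/((E+1)\log T)^4$ and $d$ is large, then with probability at least $1-e^{-d}$ its squared distance to the local maximum likelihood estimate exceeds
$$\left(\frac{c\,d^2}{(E+1)^4\,S\,T}\right)^{E+1}\ \ge\ T^{-(E+1)}.$$
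For $M\ge N$ and the memory that sEM-vr uses, this matches its contraction per epoch up to a factor polynomial in $E$ and $\log M$. The bound allows polynomially many epochs, and it also holds for least squares and logistic regression with Gaussian covariates. Our main tool is a general reduction from random data access to a fixed communication pattern, with only polynomial loss in the number of epochs.

## 1 Introduction

Expectation Maximization (EM) [5] is the standard method for fitting latent variable models. On a large data set, its main cost is reading the data. Batch EM reads all $N$ points to make one update. Stochastic EM (sEM) [3] makes an update after every random draw, but its squared error after $T$ draws decreases only as $1/T$.

Chen, Zhu, Teh and Zhang [4] combined the two kinds of access, following SVRG [10]. An epoch of their algorithm, sEM-vr, consists of one full pass and $M$ random draws. The algorithm stores three vectors. Near a local optimum, each epoch multiplies its squared error by $O(M^{-1}\log M)$.

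Is this rate a property of one update rule, or a limit on what can be learned in an epoch? An algorithm that holds a datum can do much more than compute its expected sufficient statistics. It can sketch second derivatives, compare the datum with stored ones, or hash it. Oracle lower bounds exclude these operations by assumption. Streaming lower bounds allow them, but usually need each part of the data to be read in a few long stretches. Random draws and reshuffling destroy that structure.

In this paper, we prove a lower bound for arbitrary computation under the access pattern of sEM-vr itself. It applies to a class of models that includes the $d$-dimensional version of the Gaussian mixture in [4]. With $E$ passes and $T$ reads in total, the squared error is at least $T^{-(E+1)}$, provided the memory is below both $d^2$ and $N^2/T$ by a factor polynomial in $E$ and $\log T$. A sharper form of the bound nearly recovers the dependence of sEM-vr on $d$. Within this range, each full pass gains at most one power of $T$, and all the random draws together gain at most one more.

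The proof has two parts. First, an algorithm with small memory cannot reliably notice that a few secret groups of indices are never drawn, and are visited in the same order in every pass. The groups can contain an inverse polynomial fraction of the data. This turns the algorithm into a communication protocol. Second, in such a protocol, all groups have nearly the same uncertainty about the optimum. A group that stays silent therefore holds back the others.

## 2 Background

We review the algorithms and fix notation. Logarithms and entropies are in base $e$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 EM Algorithm

Let $X=(x_1,\dots,x_N)$ be i.i.d. observations. For an exponential family in its mean parameterization, let $f_i(\theta)$ be the expected sufficient statistics given $x_i$, and let $F=\frac1N\sum_i f_i$. Batch EM iterates $\theta\leftarrow F(\theta)$.

Our main example is the mixture $w\,\mathcal N(\theta,I_d)+(1-w)\,\mathcal N(-\theta,I_d)$ with known $w\in(0,1)$. Here
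$$f_i(\theta)=x_i\tanh(x_i^\top\theta+\beta),\qquad \beta=\tfrac12\log\tfrac{w}{1-w},\tag{1}$$
and $F(\theta)-\theta$ is the gradient of the average log likelihood.

### 2.2 Stochastic EM Algorithms

With step size $\rho$ and a uniformly drawn index $i$, sEM updates
$$\theta\leftarrow(1-\rho)\theta+\rho f_i(\theta).\tag{2}$$
An epoch of sEM-vr saves the current point $\tilde\theta$, computes $F(\tilde\theta)$ in one pass, and then makes $M$ updates
$$\theta\leftarrow(1-\rho)\theta+\rho\big[f_i(\theta)-f_i(\tilde\theta)+F(\tilde\theta)\big].\tag{3}$$
Under local smoothness assumptions, Theorem 1 of [4] bounds the contraction of the mean squared error per epoch by $(1+\log(M/\kappa^2))\kappa^2/M$, where $\kappa$ is a condition number.

## 3 Limits of Variance Reduction

In this section, we describe the class of algorithms, state the lower bound, and prove it.

### 3.1 Problem Description

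**Models.** A datum is $x=(a,y)\in\mathbb R^d\times\mathbb R$, and the true parameter is $\theta^\circ=\mu e_1$. The last $d-1$ coordinates of $a$ are independent standard Gaussians, independent of $(a^\top e_1,y)$. We assume
$$f(x,\theta):=\theta+\nabla_\theta\log p(x;\theta)=\nu\theta+a\,\psi(a^\top\theta,y),$$
and write $f_i(\theta)=f(x_i,\theta)$. The numbers $\mu,\nu$, the function $\psi$ and the law of $(a^\top e_1,y)$ do not depend on $d$. Primes denote derivatives of $\psi$ in its first argument. We require:

> (M1) $\psi'$ and $\psi''$ are bounded, and $a^\top e_1$ and $\psi(a^\top\theta^\circ,y)$ are sub-Gaussian.
>
> (M2) $\mathbb E f(x,\theta^\circ)=\theta^\circ$ and $\|\mathbb E\nabla_\theta f(x,\theta^\circ)\|=1-2\lambda$ for some $\lambda>0$.
>
> (M3) Neither $\psi(a^\top\theta^\circ,y)$ nor $\psi'(a^\top\theta^\circ,y)$ is almost surely zero.

Sec. 4 checks these conditions for Eq. (1) and for two regression models. Constants $c,C>0$ depend only on the model and may change from line to line.

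Let $\Theta$ be a ball around $\theta^\circ$ of small constant radius, fixed in Appendix A. The target $\theta_*$ is a maximizer of the likelihood over $\Theta$. With high probability it is the unique fixed point of $F$ in $\Theta$.

**Algorithms.** We restrict only memory and access to the data.

---

**An $(S,E,T)$-algorithm**

1. The algorithm has a state of $S$ bits. A read presents a pair $(i,x_i)$. The new state is any measurable function of this pair, the old state and the time.
2. The reads are arranged in stages, whose types and lengths are chosen in advance. A stage is a pass in the order $1,\dots,N$, a pass in a fresh uniformly random order, or a sequence of fresh independent uniform draws.
3. There are $E$ passes and at most $T$ reads in total. The output $\hat\theta$ is a function of the final state.

---

The algorithm may know the model and $\theta^\circ$. It may also consult its own random coins without storing them. The randomness that selects the indices is revealed only through the reads.

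### 3.2 Related Works

Karimi et al. [11] and Fort et al. [7] proved global upper bounds for variance reduced EM. Lower bounds for finite sums are known for gradient and proximal oracles [21]. The closest to our rate is that of Hannah et al. [8], who showed that $\log(1/\epsilon)/\log(N/\kappa)$ epochs are needed, up to constants, when $N\gg\kappa$. Their bound concerns oblivious linear iterative methods on worst-case functions. The multi-round distributed bounds of Arjevani and Shamir [2] also restrict the form of the updates. Vempala et al. [19] bound the total communication for worst-case linear systems without such a restriction.

Sharan et al. [17] proved a memory lower bound for high-precision regression from fresh samples, which was recently strengthened in [15]. They also asked what happens when a stored data set can be read again. We treat a version of this question with many data points and the access patterns above. Multi-pass lower bounds for learning, such as [12], repeat one order of the data.

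The classical way to extract a communication problem from an arbitrary schedule [1] keeps a fraction of the data that is exponentially small in $T/N$. It therefore stops at logarithmically many epochs. Raz and Zhan [16] and Dinur [6] proved time-space tradeoffs for Boolean functions when all reads are independent draws. The idea that a small-memory sampler cannot notice a missing index comes from this line of work. Our reduction also handles full and shuffled passes, and preserves exponentially small success probabilities.

We borrow several other tools. Eq. (6) is a form of Chang's inequality [9]. Tracking a silent player is familiar from pointer chasing [14], and the conditionally independent copy in Sec. 3.5 is a device of Zhang and Yeung [22]. Lemma 3 is an overcrowding estimate in the spirit of Nguyen [13].

### 3.3 Optimal Convergence Rate

**Theorem 1.** *Fix a model satisfying (M1)–(M3). There are constants $c,d_0>0$ with the following property. Let $T\ge N\ge d\ge d_0$, $E\ge0$, and $\Lambda:=(E+1)\log T$. If*

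> *(a) $d\le S\le c\,d^2/\Lambda^4$,*
>
> *(b) $S\le c\,N^2/(T\Lambda^4)$,*

*then every $(S,E,T)$-algorithm satisfies, with probability at least $1-e^{-d}$,*
$$\|\hat\theta-\theta_*\|^2>\left(\frac{c\,d^2}{(E+1)^4\,S\,T}\right)^{E+1}\ge T^{-(E+1)}.\tag{4}$$

**Remarks.** The probability is over the data, the indices and the coins. Both memory thresholds have a reason. For least squares, $O(d^2\Lambda)$ bits suffice to store the normal equations in one pass, accurately enough to violate Eq. (4). Also, with $S$ one-bit flags an algorithm can collect $S$ prescribed data points at a time. It can thus imitate a full pass with $O(N^2\log N/S)$ draws. Beyond the threshold $N^2/T$, the distinction between draws and passes disappears.

*Proof.* We combine Theorems 2 and 3 below. Let $P=E+1$, and suppose the first inequality in Eq. (4) fails with probability at least $e^{-d}$. Apply Theorem 2 with $u=d$. It gives a fixed schedule that separates $P$ groups of size
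$$n=\lfloor c_1dN^2/(P^4ST)\rfloor,$$
on which the same accuracy is reached with probability at least $e^{-3d}$. By (b), $n\ge d\log^3d$ when $c\le c_1$. Moreover, $nd/N^2\ge c_1d^2/(2P^4ST)$. For small $c$, this contradicts Theorem 3. The second inequality in Eq. (4) follows from (a). $\square$

The matching upper bound follows from the argument of [4], with the dimension made explicit. Appendix C gives the proof.

**Proposition 1.** *Assume (M1)–(M3), $Cd\le N\le e^d$ and $M\ge N$. Starting in $\Theta$, run $M$ steps of sEM and then $E$ epochs of sEM-vr. Use $\rho=2\log(M/d)/(\lambda M)$ and project each iterate onto $\Theta$. With probability at least $1-e^{-d}$ over the data,*
$$\mathbb E\big[\|\hat\theta-\theta_*\|^2\mid X\big]\le\left(\frac{C\,d\log(M/d)}{M}\right)^{E+1}.\tag{5}$$
*This can be implemented as an $(S,E,T)$-algorithm with $T=(E+1)M+EN$ and $S=O(d\Lambda)$.*

**Comparison with sEM-vr:** For these values of $S$ and $T$, the base in Eq. (4) is at least $cd/((E+1)^6M\log T)$. Whenever (a) and (b) hold, the two bounds have the same exponent $E+1$. Their bases differ by a factor $O((E+1)^6\log^2T)$.

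**Comparison with sEM:** For $E=0$, Eq. (4) gives squared error at least $cd^2/(ST)$. Under (a) and (b), no processing of the draws can improve the $1/T$ dependence of sEM, even if every datum is drawn many times.

### 3.4 From Random Access to a Fixed Schedule

A *schedule* is the list of indices read. It *separates* disjoint sets $G_1,\dots,G_P\subset[N]$ if two conditions hold:

- No sampling stage reads an index in any $G_j$.
- Every pass reads all of $G_1$, then all of $G_2$, and so on. Other indices may occur anywhere.

**Theorem 2.** *There is an absolute constant $c_1>0$ such that the following holds for any data distribution and any criterion of success determined by the data and the output. Let $P=E+1$ and $T\ge N$. Suppose*

> *(a) an $(S,E,T)$-algorithm succeeds with probability at least $e^{-u}$, where $1\le u\le S$,*
>
> *(b) $P^4ST\le c_1N^2$.*

*Then there are sets $G_1,\dots,G_P$ of size $n=\lfloor c_1uN^2/(P^4ST)\rfloor$, a fixed schedule separating them, and fixed coins, for which the algorithm succeeds with probability at least $e^{-3u}$.*

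We build the groups one index at a time. The next lemma bounds the cost of one step.

**Lemma 1.** *Let $\pi_1,\dots,\pi_k$ be independent uniform permutations of $[m]$, and let $W_r\subset[m]$ have size at least $m/D$. Let $z_0$ be fixed, and let each $z_r=\varphi_r(z_{r-1},\pi_r)$ take at most $2^S$ values. Consider an event determined by $z_k$, of probability $p>0$. Choose $i\in[m]$ uniformly, and draw the permutations conditioned on $\pi_r(i)\in W_r$ for every $r$. The event now has probability*
$$p'\ge p-\frac{9kD^2}{m}\,p\,\big(S+\log(1/p)\big).$$

*Proof.* For $v\in\mathbb R^m$ write $|v|^2=\frac1m\sum_iv_i^2$. Define
$$\ell_r(\pi)_i=\frac{m}{|W_r|}\mathbb I\{\pi(i)\in W_r\}-1.$$
The coordinates of $\ell_r(\pi)$ sum to zero. We first show that every distribution $\gamma$ on permutations satisfies
$$|\mathbb E_\gamma\ell_r|^2\le\frac{D^2}{m}\,\mathrm{KL}(\gamma\,\|\,\mathrm{uniform}).\tag{6}$$

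Let $\xi_i=\mathbb I\{\pi(i)\in W_r\}$ and $q=|W_r|/m$. Under the uniform law, a product of $j$ distinct $\xi_i$ has mean at most $q^j$. For $v\ge0$, expand $\prod_i(1+(e^{v_i}-1)\xi_i)$ and apply Hoeffding's lemma to get
$$\mathbb E\,e^{\sum_iv_i(\xi_i-q)}\le e^{\|v\|^2/8}.$$
The same argument with $1-\xi_i$ covers $v\le0$. Cauchy–Schwarz then gives the bound $e^{\|v\|^2/4}$ for every $v$. By the Donsker–Varadhan inequality, $\sum_iv_i(\mathbb E_\gamma\xi_i-q)\le\mathrm{KL}+\|v\|^2/4$. Taking $v_i=2(\mathbb E_\gamma\xi_i-q)$ proves Eq. (6).

Let $\mathbb P$ be the original law of $z=(z_1,\dots,z_k)$, let $\mathbb Q$ be this law conditioned on the event, and put $h=\log(1/p)$. Given $z$, the permutations are independent, and $\pi_r$ is uniform on $\Omega_r=\{\pi:\varphi_r(z_{r-1},\pi)=z_r\}$. Let $\epsilon_r$ be the mean of $\ell_r$ over $\Omega_r$. Bayes' rule gives
$$\frac{p'}p=\mathbb E_{\mathbb Q}\,\frac1m\sum_i\prod_r(1+\epsilon_{r,i}).$$

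For any numbers $t_r\ge-1$ with sum $Y$,
$$\prod_r(1+t_r)\ge1+Y-Y^2-5\sum_rt_r^2.$$
Indeed, if $\sum_rt_r^2\ge1/4$, the right side is nonpositive. Otherwise, use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $e^t\ge1+t$. The linear term vanishes on averaging over $i$, so
$$\frac{p'}p\ge1-\mathbb E_{\mathbb Q}\Big|\sum_r\epsilon_r\Big|^2-5\sum_r\mathbb E_{\mathbb Q}|\epsilon_r|^2.\tag{7}$$

Apply Eq. (6) to the uniform law on each $\Omega_r$ and sum over $r$:
$$\sum_r\mathbb E_{\mathbb Q}|\epsilon_r|^2\le\frac{D^2}m\,\mathbb E_{\mathbb Q}\log\frac1{\mathbb P(z)}=\frac{D^2}m\big(H_{\mathbb Q}(z)+h\big)\le\frac{D^2}m(kS+h).$$

Next let $\delta_r=\mathbb E_{\mathbb Q}[\epsilon_r\mid z_{<r}]$. This is the mean of $\ell_r$ under a mixture of uniform laws on the disjoint sets $\Omega_r$. The divergence of that mixture from the uniform law equals $\mathrm{KL}(\mathbb Q_{z_r\mid z_{<r}}\|\mathbb P_{z_r\mid z_{<r}})$. Eq. (6) and the chain rule give $\sum_r\mathbb E_{\mathbb Q}|\delta_r|^2\le D^2h/m$.

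The vectors $\epsilon_r-\delta_r$ are martingale differences under $\mathbb Q$. Hence
$$\mathbb E_{\mathbb Q}\Big|\sum_r\epsilon_r\Big|^2\le2k\sum_r\mathbb E_{\mathbb Q}|\delta_r|^2+2\sum_r\mathbb E_{\mathbb Q}|\epsilon_r|^2.$$
The total loss in Eq. (7) is at most $(D^2/m)(2kh+7kS+7h)\le9kD^2(S+h)/m$. $\square$

*Proof of Theorem 2.* Split $[N]$ into $P$ consecutive blocks, of sizes $m_j\in[N/(2P),2N/P]$. Treat each pass as one round. Merge adjacent sampling stages and cut them into rounds of at most $N/8$ draws. This can be done with $k\le CT/N$ rounds in total.

The *pattern* of a round records the block of each index read, and which reads have equal indices. Given all patterns, each random round is described by independent uniform bijections, one from each block $j$ to a set of $m_j$ slots. We define the slots, and call some of them *allowed*:

- In a shuffled pass, the slots are the positions labelled $j$. A slot is allowed if its position, viewed as an element of $[N]$, lies in block $j$.
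- In a sampling round, there is one slot for each distinct index drawn from block $j$. The remaining slots are unused, and these are the allowed ones.
- In a stored-order pass, we add a dummy bijection and allow every slot.

If all indices of a subset $G_j$ of block $j$ occupy allowed slots in every round, for every $j$, then the schedule separates $G_1,\dots,G_P$.

By Chernoff bounds for hypergeometric and binomial variables, every block has at least $m_j/(4P)$ allowed slots in every round, except with probability $kPe^{-cN/P^2}$. Assumption (b) gives $N/P^2\ge\max\{u/c_1,\sqrt{N/c_1}\}$ and $kP\le CN^2$. For small $c_1$, the exceptional probability is therefore at most $e^{-u}/2$. Fix coins and non-exceptional patterns for which the success probability is at least $e^{-2u}$.

We now select $n$ indices in each block, one at a time. At each step, choose a uniformly random unselected index of the block. Keep the slots of previously selected indices. Redraw the rest of this block's bijections, conditioned on the new index occupying an allowed slot in every round. This procedure does not look at the data.

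To analyze one step, condition on the data, the other blocks, and the previously selected indices and their slots. The remaining bijections are independent and uniform. Since $n\le N/(16P^2)$, Lemma 1 applies with $m\ge N/(4P)$ and $D=8P$. It gives
$$p'\ge p-\alpha p\big(S+\log(1/p)\big),\qquad\alpha=CP^3T/N^2.$$
The right side is convex in $p$, so the inequality also holds after averaging over the conditioning.

While $p\ge e^{-3u}$, we have $p'\ge(1-4\alpha S)p\ge e^{-8\alpha S}p$, where the last step uses (b). For small $c_1$ we have $8\alpha SnP\le u$. By induction, the success probability is at least $e^{-3u}$ after all $nP$ steps. The groups and the schedule are independent of the data, so some fixed choice of them does at least as well. $\square$

### 3.5 Lower Bound for a Separating Schedule

**Theorem 3.** *Assume (M1)–(M3). There is $c_2>0$ such that the following holds for all sufficiently large $d$. Let a deterministic algorithm with $S$ bits and $E$ passes follow a fixed schedule that separates $P=E+1$ groups of size $n$. Suppose*

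> *(a) $n\ge d\log^3d$,*
>
> *(b) $d\le S\le d^2/\Lambda^3$ for some $\Lambda\ge P\log N$.*

*Then, with $\sigma:=\sqrt{nd}/N$,*
$$\mathbb P\big(\|\hat\theta-\theta_*\|\le(c_2\sigma)^P\big)<e^{-3d}.$$

*Proof.* Let $X_j$ be the data in group $j$, let $X_{-j}$ be all other data, and let $X_0$ be the data in no group. Cut each pass into $P$ intervals, so that the $j$-th contains group $j$ and meets no other group. Call the state at the end of this interval a *message* of group $j$. It is a function of the previous message, $X_0$ and $X_j$. Let $\Pi_t$ consist of $X_0$ and the first $t$ of the $EP$ messages.

Given $X_0$, prescribing the messages imposes a separate constraint on each group. Hence the groups are independent given $\Pi_t$.

Put $\eta=(c_2\sigma)^P$, and suppose accuracy $\eta$ is reached with probability at least $e^{-3d}$. For $d\ge1/c_2$ we have $\log(1/\eta)\le2\Lambda$. The constants below do not depend on $c_2$.

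Appendix A defines *regular* samples. A sample is regular with probability at least $1-e^{-5d}$. If $X$ is regular, then $F$ is a contraction on $\Theta$, and its fixed point $\theta_*$ lies in the ball $\Theta_0$ of radius $C\sqrt{d/N}$ around $\theta^\circ$. Let $\mathbb Q$ be the law of the data conditioned on success and on regularity of $X,X_1,\dots,X_P$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le4d$.

All entropies below are taken under $\mathbb Q$. Mutual information is at most the divergence from any product law, so
$$I(X_j;X_{-j})\le4d,\qquad I(X_j;X_{-j}\mid\Pi_t)\le4d.\tag{8}$$

Let $\mathcal V$ be a maximal $\eta$-separated subset of $\Theta_0$, and let $V$ be its point nearest to $\hat\theta$. Under $\mathbb Q$ we have $\|V-\theta_*\|\le3\eta$. Therefore
$$\|F(V)-V\|\le6\eta,\qquad H(V)\le\log|\mathcal V|\le3d\Lambda.\tag{9}$$
We track the uncertainty about $V$ of an observer who sees everything except group $j$:
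$$K_j(t):=H(V\mid\Pi_t,X_{-j}).$$
Messages of other groups do not change $K_j$, because this observer can compute them. At the end, $K_j(EP)=0$. Appendix B.1 shows that initially
$$K_j(0)\ge d\log(\sigma/\eta)-Cd.\tag{10}$$

We claim that for all $j,l,t$,
$$K_j(t)\ge K_l(t)-d\log(1/\sigma)-Cd.\tag{11}$$
Assume $l\ne j$, and write $A=X_j$, $B=X_{-j}$ and $\Pi=\Pi_t$. Draw $A'$ as a conditionally independent copy of $A$ given $(\Pi,B,V)$. By Eq. (8) and data processing,
$$
\begin{aligned}
K_j(t)&\ge I(A;V\mid\Pi,B)\ \ge\ I(A;B,V\mid\Pi)-4d\\
&\ge I(A;A',V\mid\Pi)-4d\ \ge\ I(A;V\mid\Pi,A')-4d\\
&\ge H(V\mid\Pi,A')-H(V\mid A,A')-4d.
\end{aligned}
$$
The first term equals $H(V\mid\Pi,A)$. This is at least $K_l(t)$, since $A$ is part of $X_{-l}$.

For the second term, note that $V$ is an approximate fixed point for both data sets $(A,B)$ and $(A',B)$. Subtracting the two equations eliminates $B$, so $A$ and $A'$ alone nearly determine $V$. Appendix B.2–B.3 makes this precise:
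$$H(V\mid A,A')\le d\log(1/\sigma)+Cd.\tag{12}$$
This proves Eq. (11).

Finally, divide the $EP$ messages into $P$ runs of $E=P-1$ consecutive messages. In each run some group is silent, and its $K_j$ stays constant. Use Eq. (10) for the first silent group, and Eq. (11) at each of the $P-1$ boundaries between runs:
$$0\ge d\log(\sigma/\eta)-(P-1)d\log(1/\sigma)-CPd=Pd\big(\log(1/c_2)-C\big).$$
This is false for small $c_2$. $\square$

## 4 Applications

We check the assumptions for three models and translate the bounds into numbers of epochs.

### 4.1 Gaussian Mixture

In Eq. (1), take $a=x$, $\nu=0$, $\psi(t)=\tanh(t+\beta)$ and any fixed $\mu\ne0$. There is no response $y$. The choice $w=0.2$, $\mu=0.5$ gives the $d$-dimensional version of the example in [4].

Conditions (M1) and (M3) are immediate. If $h\in\{\pm1\}$ is the hidden label, then $\mathbb Ef(x,\theta^\circ)=\mathbb E[hx]=\theta^\circ$. The expected Jacobian is diagonal and nonnegative. Its last $d-1$ entries equal $\mathbb E\,\mathrm{sech}^2(x^\top\theta^\circ+\beta)<1$. Its first entry is one minus the Fisher information of the one-dimensional model. That information is positive, since the score is not identically zero. Hence (M2) holds.

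### 4.2 Least Squares and Logistic Regression

Let $a\sim\mathcal N(0,I_d)$ and $\nu=1$. For linear regression with standard Gaussian noise, $\psi(t,y)=y-t$ and the expected Jacobian is zero. For logistic regression, $\psi(t,y)=y-1/(1+e^{-t})$ and the expected Jacobian has eigenvalues in $[3/4,1)$. Both models satisfy (M1)–(M3). Here Eq. (3) is SVRG, so the comparison in Sec. 3.3 applies to SVRG too.

### 4.3 Number of Epochs

Let $M=N=d^{b}$ and $S=d^{1+s}$, for fixed $b>1$ and $0<s<\min\{1,b-1\}$. Consider algorithms with $E$ passes and at most $(E+1)M$ draws. Let the target squared error $\epsilon$ satisfy $\log d\ll\log(1/\epsilon)\le d^{o(1)}$. By Theorem 1 and Proposition 1, the least $E$ that reaches $\epsilon$ with probability $1/2$ satisfies
$$(1-o(1))\frac{\log(1/\epsilon)}{(b-1+s)\log d}\ \le\ E\ \le\ (1+o(1))\frac{\log(1/\epsilon)}{(b-1)\log d}.$$
The leading constants agree as $s\to0$. The order $\log(1/\epsilon)/\log d$ remains correct up to $\log(1/\epsilon)=d^{\delta}$, for a small $\delta>0$ depending on $b$ and $s$. At that accuracy, polynomially many epochs are necessary.

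## 5 Conclusions and Discussions

For the models and memory range of Theorem 1, no computation on the data improves on one power of $T$ per full pass. This holds even with reshuffling and many additional random draws. sEM-vr attains this limit up to the factors stated in Sec. 3.3. As in [4], the error is measured from the empirical optimum, so the result concerns optimization and not statistical risk.

Several questions remain. The bases in Eq. (4) and Eq. (5) differ by $S/d$ times a polynomial in $E$ and $\log M$, and we do not know whether extra memory can really gain this factor. Our theorem does not cover algorithms that choose which index to read, or that store a table entry for every datum. Theorem 2 holds for any data distribution, but Theorem 3 uses Gaussian covariates. A version for sparse count data would extend the result to topic models.

# A Regular Samples

For a sample $A$ of size $n$, let $F_A$ be the average of $f(x,\cdot)$ over $A$. Write $\psi_i(\theta)=\psi(a_i^\top\theta,y_i)$, and similarly $\psi_i'(\theta)$. Put
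$$\tau=\sqrt{d/n},\qquad\omega(r)=C_0\big[r+\tau^2\min\{1,r\sqrt d\}\big].$$
We call $A$ *regular* if the following hold for all $\theta,\theta'\in\Theta$ and all unit vectors $v$:

> (R1) $\|F_A(\theta^\circ)-\theta^\circ\|\le C_0\tau$ and $\|\nabla F_A(\theta^\circ)-\mathbb E\nabla f(x,\theta^\circ)\|\le C_0\tau$.
>
> (R2) $\|\nabla F_A(\theta)-\nabla F_A(\theta')\|\le\omega(\|\theta-\theta'\|)$ and $\frac1n\sum_i(a_i^\top v)^2\le C_0$.
>
> (R3) $c_0\le\frac1n\sum_i\psi_i(\theta)^2\le C_0$. Also, $\frac1n\sum_i\psi_i'(\theta)^2(a_i^\top v)^2\ge c_0$ if $v\perp e_1$.

**Lemma 2.** *For suitable $c_0,C_0$ and a small enough radius of $\Theta$, a sample of size $n\ge Cd$ is regular with probability at least $1-e^{-5d}$.*

*Proof.* In any fixed direction, the quantities in (R1), and those in (R3) at $\theta^\circ$, are averages of i.i.d. sub-exponential variables. Bernstein's inequality and a net of the sphere [20] bound their deviations by $C\tau$, except with probability $e^{-6d}$. The means in (R3) are positive by (M3).

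For (R2), consider the norm on $\mathbb R^n$ given by
$$\|z\|_*=\inf\big\{n^{-1/4}\|z'\|_4+d^{-1/2}\|z''\|_2:\ z=z'+z''\big\}.$$
It is $d^{-1/2}$-Lipschitz and monotone in each $|z_i|$. A standard Gaussian vector $g$ has $\mathbb E\|g\|_*\le3^{1/4}$. For a fixed unit vector $v$, the variables $|a_i^\top v|$ are independent and stochastically dominated by $C(1+|g_i|)$. Gaussian concentration and a $1/2$-net therefore give $\|(a_i^\top v)_i\|_*\le C$ for all unit $v$, except with probability $e^{-6d}$.

On this event, each $z=(a_i^\top v)_i$ splits as $z'+z''$, with $\|z'\|_4\le Cn^{1/4}$ and $\|z''\|_2\le C\sqrt d$. In particular, $\|z\|_2\le C\sqrt n$ and $\|z\|_\infty\le C(n^{1/4}+\sqrt d)$. If $b$ is another vector of this form, then
$$
\begin{aligned}
\sum_iz_i^2\min\{1,r|b_i|\}&\le2r\|z'\|_4^2\|b\|_2+2\|z''\|_2^2\min\{1,r\|b\|_\infty\}\\
&\le Crn+Cd\min\{1,r\sqrt d\}.
\end{aligned}\tag{13}
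$$
The last step uses $n^{1/4}\le\sqrt d$ when $n\le d^2$, and $dn^{1/4}\le n$ otherwise.

When their first argument changes by $t$, both $\psi'$ and $(\psi')^2$ change by at most $C\min\{1,|t|\}$. So Eq. (13) proves (R2). It also extends the second part of (R3) to $\Theta$, if the radius and $\tau$ are small. The first part extends because $\frac1n\sum_i(\psi_i(\theta)-\psi_i(\theta^\circ))^2\le C\|\theta-\theta^\circ\|^2$. $\square$

We fix the radius of $\Theta$ to be at most $1/2$, and small enough that a regular $X$ with $N\ge Cd$ has $\|\nabla F\|\le1-\lambda$ on $\Theta$. Then the log likelihood is strictly concave on $\Theta$. By (R1), $F$ maps the ball $\Theta_0$ of radius $(C_0/\lambda)\sqrt{d/N}$ around $\theta^\circ$ into itself. Its fixed point there is $\theta_*$.

# B Remaining Proof of Theorem 3

We use one elementary bound twice. A Gaussian vector in $\mathbb R^p$ with covariance at least $vI$ lies in a given ball of radius $R$ with probability at most
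$$\big(eR^2/(pv)\big)^{p/2}.\tag{14}$$
This follows by multiplying its maximal density by the volume of the ball.

## B.1 Initial Uncertainty

Write $A=X_j$ and $B=X_{-j}$. For fixed values of $B$ and $V$, let $\mathcal A(B,V)$ be the set of regular samples $A$ with $\|F(V)-V\|\le6\eta$. We bound its probability under the original law $\mathbb P_A$.

Choose a $(d-2)$-dimensional subspace $\mathcal U$ orthogonal to $e_1$ and $V$. Condition on the responses in $A$ and on the components of its covariates in $\mathcal U^\perp$. This determines every $\psi_i(V)$. The component of $F(V)$ in $\mathcal U$ is then Gaussian with covariance $N^{-2}\sum_{i\in A}\psi_i(V)^2I$. Regularity requires this covariance to be at least $c_0nN^{-2}I$. Eq. (14) gives
$$\mathbb P_A(\mathcal A(B,V))\le(C\eta/\sigma)^{d-2}.$$

Under $\mathbb Q$, the sample $A$ lies in $\mathcal A(B,V)$. Hence
$$
\begin{aligned}
(d-2)\log\frac{\sigma}{C\eta}&\le\mathbb E\,\mathrm{KL}(\mathbb Q_{A\mid B,V}\|\mathbb P_A)\\
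&=I(A;V\mid B)+\mathbb E\,\mathrm{KL}(\mathbb Q_{A\mid B}\|\mathbb P_A)\ \le\ K_j(0)+4d.
\end{aligned}
$$
Since $\log(\sigma/\eta)\le2\Lambda\le2d$, this proves Eq. (10).

## B.2 Small Eigenvalues

For two samples $A,A'$ of size $n$, define the symmetric matrix $\Gamma(\theta)=\nabla F_A(\theta)-\nabla F_{A'}(\theta)$. Let $m(s)$ be the maximum, over $\theta\in\Theta_0$, of the number of its eigenvalues in $[-s,s]$. Put $s_k=c_3\tau(k/d)^{3/2}$ for a small constant $c_3$.

**Lemma 3.** *If $A,A'$ are independent samples from the model, then for every integer $k\ge1$,*
$$\mathbb P\big(A,A'\text{ are regular and }m(s_k)\ge8k+2\big)\le\exp(Cd\log d-k^2).$$

*Proof.* For regular samples, $\Gamma$ is $C\sqrt d$-Lipschitz by (R2). The radius of $\Theta_0$ is at most $C\tau$. Hence a fixed net of $(Cd^2)^d$ points approximates $\Gamma$ within $s_1$. It suffices to fix $\theta$, put $s=2s_k$, and bound by $3^de^{-k^2}$ the probability that $A$ is regular and $\Gamma(\theta)$ has at least $8k+2$ eigenvalues in $[-s,s]$.

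Choose a $(d-2)$-dimensional subspace $\mathcal U$ orthogonal to $e_1$ and $\theta$. Condition on $A'$, the responses in $A$, and the components of its covariates in $\mathcal U^\perp$. The compression of $\Gamma(\theta)$ to $\mathcal U$ has the form
$$\Sigma=\tfrac1n\,\Xi^\top\Psi\,\Xi-\Sigma_0.$$
Here $\Xi$ is an $n\times(d-2)$ standard Gaussian matrix, while $\Psi=\mathrm{diag}(\psi_i'(\theta))$ and $\Sigma_0$ are fixed.

On the event in question, interlacing shows that $\Sigma$ has at least $8k$ eigenvalues in $[-s,s]$. Let the columns of $U$ be $8k$ corresponding orthonormal eigenvectors. We use the restricted invertibility theorem [18] in the following form. If $U\in\mathbb R^{p\times q}$ has orthonormal columns and $0<\epsilon<1$, then some $\lfloor\epsilon^2q\rfloor$ of its rows have Gram matrix at least $(1-\epsilon)^2(q/p)I$. With $\epsilon=1/2$, this gives a set $J$ of $2k$ rows such that $(UU^\top)_{JJ}\succeq(2k/d)I$.

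Let $R=(\Sigma-\mathrm isI)^{-1}$. Its real and imaginary parts are real symmetric matrices, and
$$\operatorname{Im}R=s(\Sigma^2+s^2I)^{-1}\succeq UU^\top/(2s).$$
Thus $|v^*R_{JJ}v|\ge k/(ds)$ for all complex unit vectors $v$, and $\|(R_{JJ})^{-1}\|\le ds/k$.

Split $J$ into sets $J_1,J_2$ of size $k$, and let $J_0$ be its complement. By the Schur complement formula, the $(J_1,J_2)$ block of $(R_{JJ})^{-1}$ is $\Sigma_{J_1J_2}-L$, where
$$L=\Sigma_{J_1J_0}(\Sigma_{J_0J_0}-\mathrm isI)^{-1}\Sigma_{J_0J_2}.$$
Consequently, in Frobenius norm,
$$\|\Sigma_{J_1J_2}-\operatorname{Re}L\|_F\le ds/\sqrt k.\tag{15}$$

There are at most $3^d$ choices of $(J_1,J_2)$. Fix one, and condition further on the columns $\Xi_{J_0},\Xi_{J_1}$ and on $\Xi_{J_0}^\top\Psi\,\Xi_{J_2}$. This determines $L$. Let $O$ be the projection onto the orthogonal complement of the range of $\Psi\,\Xi_{J_0}$. The columns of $\Sigma_{J_1J_2}$ are now independent Gaussians, each with covariance $n^{-2}\,\Xi_{J_1}^\top\Psi O\Psi\,\Xi_{J_1}$.

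If $A$ is regular, (R3) gives
$$\|O\Psi\,\Xi_{J_1}v\|^2=\min_{v'}\|\Psi(\Xi_{J_1}v+\Xi_{J_0}v')\|^2\ge c_0n\|v\|^2\quad\text{for all }v.$$
This inequality depends only on the conditioned variables. When it holds, Eq. (14) with $p=k^2$ bounds the conditional probability of Eq. (15) by
$$\left(\frac{e\,d^2s^2n}{c_0k^3}\right)^{k^2/2}=\left(\frac{4e\,c_3^2}{c_0}\right)^{k^2/2}\le e^{-k^2}$$
for small $c_3$. A union bound completes the proof. $\square$

## B.3 Two Samples Nearly Determine the Solution

We return to the dependent pair $(A,A')$ of Sec. 3.5. Given $B$, the transcript $\Pi$ is determined by at most $E$ messages of group $j$. By data processing and Eq. (8, 9),
$$I(A;A')\le I(A;\Pi,B,V)\le4d+ES+3d\Lambda.$$
Each marginal has divergence at most $4d$ from $\mathbb P_A$. So the joint law of $(A,A')$ has divergence at most $CS\Lambda$ from $\mathbb P_A\otimes\mathbb P_A$.

Let $Y$ be the largest $k\ge1$ with $m(s_k)\ge8k+2$. Set $Y=0$ if there is no such $k$, or if either sample is irregular. Since $Y\le d$, Lemma 3 gives $\mathbb Ee^{Y^2}\le e^{Cd\log d}$ for independent samples. For our dependent pair, the Donsker–Varadhan inequality then gives
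$$\mathbb EY^2\le CS\Lambda+Cd\log d\le CS\Lambda.$$
Both samples in this pair are regular. Given $s>0$, take the least $k>Y$ with $s_k\ge s$. Then
$$m(s)\le m(s_k)<8k+2\le Cd\,(s/\tau)^{2/3}+8Y+18.\tag{16}$$

The triples $(A,B,V)$ and $(A',B,V)$ have the same law, so both satisfy the first inequality in Eq. (9). Since $N/n=\tau/\sigma$, subtraction shows that $V$ lies in
$$Z=\big\{\theta\in\mathcal V:\ \|F_A(\theta)-F_{A'}(\theta)\|\le12\,\tau r_{\min}\big\},\qquad r_{\min}:=\eta/\sigma.$$
This set depends only on $(A,A')$, so $H(V\mid A,A')\le\mathbb E\log|Z|$.

We count $Z$ by covering it with successively smaller balls. If $\theta,\theta'\in Z$ and $\|\theta'-\theta\|\le r$, then (R2) gives
$$\|\Gamma(\theta)(\theta'-\theta)\|\le24\,\tau r_{\min}+2r\,\omega(r)=:r\,s(r)/8.$$
Thus $\theta'-\theta$ lies within $r/8$ of the span of the eigenvectors of $\Gamma(\theta)$ with eigenvalues in $[-s(r),s(r)]$. Points of this kind that are $r/2$ apart have projections onto the span at least $r/4$ apart. By a volume comparison, the part of $Z$ within distance $r$ of $\theta$ is covered by $9^{m(s(r))}$ balls of radius $r/2$ centered in $Z$.

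Start with $r_0$ equal to the diameter of $\Theta_0$, and apply this at every radius $r_l=2^{-l}r_0$ larger than $r_{\min}$. There are at most $C\Lambda$ such radii. A ball of radius $r_{\min}$ contains at most $(3/\sigma)^d$ points of $\mathcal V$. Hence
$$\log|Z|\le d\log(3/\sigma)+(\log9)\sum_lm(s(r_l)).\tag{17}$$

By definition,
$$\frac{s(r)}\tau\le C\left(\frac{r_{\min}}r+\frac r\tau+\tau\min\{1,r\sqrt d\}\right).$$
Since $r_{\min}<r_l\le C\tau$, the first two terms give geometric series. The third is at most $\tau$, and decays geometrically after $C\log d$ radii. Therefore
$$\sum_l\big(s(r_l)/\tau\big)^{2/3}\le C(1+\tau^{2/3}\log d)\le C,$$
where the last step uses $n\ge d\log^3d$. Combining Eq. (16, 17),
$$\mathbb E\log|Z|\le d\log(1/\sigma)+Cd+C\Lambda\sqrt{S\Lambda}.$$
The last term is at most $Cd$, because $S\Lambda^3\le d^2$. This proves Eq. (12). $\square$

# C Proof of Proposition 1

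With probability at least $1-e^{-d}$, the data are regular and $\max_i\|a_i\|^2\le Cd$. The second property uses $N\le e^d$. Fix such data.

Write $\Delta_t=\theta_t-\theta_*$ within one stage of $M$ updates. Let $v=1$ in the initial sEM stage, and let $v=\|\tilde\theta-\theta_*\|^2$ in an sEM-vr epoch. In both cases $\|\Delta_0\|^2\le v$.

The vectors multiplied by $\rho$ in Eq. (2, 3) have conditional mean $F(\theta_t)$. By (R2) and (R3), their variance is at most $C_1d(\|\Delta_t\|^2+v)$. The map $F$ is a $(1-\lambda)$-contraction on $\Theta$, and projection does not increase the distance to $\theta_*$. Since $M\ge Cd$, we have $\rho\le\lambda/(2C_1d)$. Hence
$$\mathbb E_t\|\Delta_{t+1}\|^2\le(1-\rho\lambda/2)\|\Delta_t\|^2+C_1d\rho^2v.$$
Iterating, and conditioning on the start of the stage,
$$\mathbb E\|\Delta_M\|^2\le\left(e^{-M\rho\lambda/2}+\frac{2C_1d\rho}{\lambda}\right)v\le\frac{Cd\log(M/d)}M\,v.$$
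Applying this to the $E+1$ stages gives Eq. (5).

The algorithm stores three vectors, whose entries are bounded by a polynomial in $T$. Round each stored vector to accuracy $\zeta=T^{-(E+3)}$, keeping the iterates in $\Theta$. Including the accumulated error in $F(\tilde\theta)$, this adds at most $CT\zeta$ to each step of the recursion. The final mean squared error increases by at most $CT^2\zeta=CT^{-(E+1)}$, which Eq. (5) absorbs. Thus $O(d\Lambda)$ bits suffice. $\square$
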